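\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\var}{\mbox{\sc var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\pf}{\noindent{\sc Proof}: }
\newcommand{\done}{\hfill{$\blacksquare$}\vspace{2ex}}

\newtheorem{thm}{\sc THEOREM}
\newtheorem{lem}{\sc LEMMA}

\begin{document}
\begin{center}
{\Large\bf A Partial Order on Uncertainty in Several Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{{\sc Summary}}

Learning that a random outcome lies in a smaller set should leave us less
uncertain about it. Chen (2011) determined the absolutely continuous random
variables whose variance behaves in this way on intervals, and conjectured
that similar results hold for random vectors. We extend his necessary and
sufficient condition to every dimension $d$. For an arbitrary absolutely
continuous random vector $X$, we characterize the exponents $\gamma$ for which
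$P(X\in A)^{\gamma}\det\var(X|X\in A)$ increases with the compact convex set
$A$. His theorem is the case $d=1$, $\gamma=0$. The smallest exponent is at
most $d-1$ for a log-concave density. It is never below $d-1-2/d$, and it
equals this value exactly when $X$ is uniform on a convex body.
For absolutely continuous $X$ and $d\geq2$, we also consider all positive
continuous functions of the conditional covariance matrix that are homogeneous
of positive degree. Such a function increases with $A$ if and only if $d=2$,
$X$ is uniform on a convex body, and the function is a multiple of a power of
the determinant. On the line, we extend Chen's criterion to all distributions.

\vspace{2ex}

\noindent
{\small Keywords and phrases: Conditional variance, Convex set,
Generalized variance, Localization, Log-concavity, Mahalanobis distance,
Partial monotonicity, Uniform distribution.}

\section{Introduction}

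Partial information about a random quantity $X$ often takes the form
$X\in A$. A smaller set carries more information, so a measure of the remaining
uncertainty ought to be nondecreasing in $A$ under inclusion. Following
Chen (2011), we call such a measure {\it partially monotonic}. Whether the
variance has this property depends on the distribution of $X$, even if only
intervals are allowed.

On the line the question has a long history. Mailhot (1987) shows that a
log-concave density is sufficient. Burdett (1996) gives a necessary and
sufficient condition for half-lines, and Chen, van Eeden, and Zidek (2010)
study the normal distribution. The main theorem of Chen (2011, Theorem 2)
concerns an absolutely continuous $X$ with distribution function $F$. It states
that $\var(X|a\leq X\leq b)$ is partially monotonic if and only if
\begin{equation}\label{chen}
\int_{a\leq x\leq y\leq b}\{F(x)-F(a)\}\,dx\,dy
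\end{equation}
is log-concave in $b$ for every $a$, and the same is true for $-X$. Later work
includes Khorashadizadeh, Rezaei Roknabadi, and Mohtashami Borzadaran (2017) on
doubly truncated lifetimes, and Shangari and Chen (2012) on entropies.
Fradelizi, Gavalakis, and Rapaport (2026) treat R\'enyi entropies of truncated
log-concave variables and give counterexamples in higher dimensions.

Chen (2011) closes with the conjecture that similar results hold for random
vectors. The closest work known to us is that of Rademacher (2012), which
concerns uniform distributions only. He proves that the determinant of the
covariance matrix of a convex body in $\R^d$ is monotonic under inclusion when
$d\leq2$, and is not when $d\geq3$. This leaves open what happens for other
distributions and for other functions of the covariance matrix. It also leaves
open the size of the failure when monotonicity fails.

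We answer these questions for all absolutely continuous distributions. Let
$\Sigma(A)=\var(X|X\in A)$, whose determinant is the conditional generalized
variance. We give a necessary and sufficient condition, of the same form as
(\ref{chen}), for
\begin{equation}\label{rate}
\log\det\Sigma(A)-\log\det\Sigma(B)\leq\gamma\,\{-\log P(X\in A|X\in B)\}
\end{equation}
to hold for all compact convex sets $A\subset B$ of positive probability. The
quantity in braces is the information gained in passing from $B$ to $A$. Thus
$\gamma=0$ is partial monotonicity, and the smallest valid $\gamma$ is the
worst rate at which information can raise the uncertainty. We identify this
rate as $d-\kappa(X)$ for an explicit index $\kappa(X)$. The index is at most
$1+2/d$, with equality only for uniform distributions on convex bodies. For a
sample of $n$ independent copies of $X$, it tends to $1$ if the density is
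log-concave and to $0$ otherwise. These results are in Section 2. There we also
extend Chen's criterion to every distribution on the line, and show that his
sufficient condition for integer-valued variables is not necessary.

The determinant is only one summary of a covariance matrix. In Section 3 we
consider every positive continuous summary that is homogeneous of positive
degree, such as the trace or the largest eigenvalue. Among absolutely
continuous distributions in dimension $d\geq2$, Rademacher's planar example
turns out to be the only instance of partial monotonicity, up to powers and
constant multiples. Section 4 describes the limits of these results.

\section{Partial monotonicity of the conditional generalized variance}

Let $X$ be a random vector in $\R^d$ with distribution $\mu$ and closed support
$S$. We call $X$ {\it regular} if it is absolutely continuous, or if $S$ is
convex and every hyperplane has probability zero. Until Section \ref{line} we
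assume that $X$ is regular. No moments are required.

A set $A$ is {\it admissible} if it is compact and convex and $\mu(A)>0$.
Partial monotonicity always refers to admissible sets. We write $E_A$ and
$\var_A$ for moments given $X\in A$, and $m(A)=E_AX$. The matrix $\Sigma(A)$ is
positive definite because hyperplanes have probability zero. Define
\begin{equation}\label{kappa}
\kappa(X)=\inf\frac{(E_Ah)^2}{\var_A(h)},
\end{equation}
where $A$ ranges over admissible sets and $h$ over nonconstant affine functions
that are nonnegative on $A$.

This index can be expressed through integrals like (\ref{chen}). For an
admissible $A$ and a vector $u\neq0$, put $A_t=A\cap\{x:u'x\leq t\}$ and
\begin{equation}\label{F}
F(t)=\mu(A_t),\qquad F_1(t)=\int_{-\infty}^tF(y)\,dy,\qquad
F_2(t)=\int_{-\infty}^tF_1(y)\,dy.
\end{equation}
The function $F$ is continuous, and $F_2(t)>0$ exactly when $F(t)>0$. For such
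$t$ and $h(x)=t-u'x$, Fubini's theorem gives
\[
E_{A_t}h=F_1(t)/F(t),\qquad E_{A_t}h^2=2F_2(t)/F(t).
\]
For $c>0$, the inequality $(E_{A_t}h)^2\geq c\,\var_{A_t}(h)$ therefore reads
\begin{equation}\label{diff}
2cF(t)F_2(t)\leq(1+c)F_1^2(t).
\end{equation}
Call a positive function $g$ {\it $\beta$-concave} if $g^\beta/\beta$ is
concave, with $\log g$ in its place when $\beta=0$. Since $F_2''=F$,
(\ref{diff}) holds on an interval if and only if $F_2$ is $\beta$-concave there
with $\beta=(c-1)/(2c)$. We can now state the main theorem.

\begin{thm}\label{main}
Let $X$ be a regular random vector in $\R^d$, let $c>0$, and put
$\beta=(c-1)/(2c)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mu(A)^{d-c}\det\Sigma(A)$ is partially monotonic.
\item[(ii)] For every admissible $A$ and every $u\neq0$, the function $F_2$ in
(\ref{F}) is $\beta$-concave where it is positive.
\item[(iii)] $\kappa(X)\geq c$.
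\end{enumerate}
Suppose further that $X$ has a density $f$ that is positive and continuous on
an open convex set $\Omega$ and zero elsewhere. Then these conditions are also
equivalent to the following one.
\begin{enumerate}
\item[(iv)] For all distinct $a,b\in\Omega$ and every affine function $\ell$
that is positive on $(0,1)$,
\[
\int_0^t(t-y)^2\,\ell(y)^{d-1}f(a+y(b-a))\,dy
\]
is $\beta$-concave in $t\in(0,1]$.
\end{enumerate}
\end{thm}

When $d=c=1$, condition (ii) with $u=\pm1$ is the pair of conditions in
Theorem 2 of Chen (2011). The proof uses four lemmas. Denote the squared
Mahalanobis distance by
\[
D_A(x)=\{x-m(A)\}'\Sigma(A)^{-1}\{x-m(A)\},
\]
and let $L(A)=\log\{\mu(A)^{d-c}\det\Sigma(A)\}$. The first two lemmas adapt
Proposition 15 and Lemma 11 of Rademacher (2012) from uniform to general
distributions.

\begin{lem}\label{sweep}
Let $B$ and $B_t=B\cap\{x:u'x\leq t\}$ be admissible. For every real $c$,
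\begin{equation}\label{identity}
L(B)-L(B_t)=\int_{B\setminus B_t}
\frac{D_{B_{u'x}}(x)-c}{\mu(B_{u'x})}\,d\mu(x).
\end{equation}
\end{lem}

\pf Let $\tilde x=(1,x')'$ and $M(A)=\int_A\tilde x\tilde x'\,d\mu$. The upper
left entry of $M(A)$ is $\mu(A)$. Taking its Schur complement gives
\[
L(A)=\log\det M(A)-(1+c)\log\mu(A),\qquad
\tilde x'M(A)^{-1}\tilde x=\frac{1+D_A(x)}{\mu(A)}.
\]
For $y\geq t$, the matrix $M(B_y)$ is positive definite, and it is continuous
and of bounded variation in $y$. The chain rule for Stieltjes integrals yields
\[
dL(B_y)=\tr\{M(B_y)^{-1}dM(B_y)\}-(1+c)\,d\mu(B_y)/\mu(B_y).
\]
Integrating over $y>t$ gives (\ref{identity}).
\done

\begin{lem}\label{boundary}
If (i) holds, then $D_A(x)\geq c$ for every admissible $A$ and every
$x\in S\cap\partial A$.
\end{lem}

\pf Take $x=0$, and choose a unit vector $u$ with $u'z\leq0$ on $A$. The convex
hull of $0$ and $A_{-\delta}$ lies between $A_{-\delta}$ and $A$, so its
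conditional moments tend to those of $A$ as $\delta\downarrow0$. It therefore
suffices to treat sets $A$ that meet $\{u'z=0\}$ only at $0$.

Let $B$ be the closed $\epsilon$-neighborhood of $A$. For small $\epsilon$, the
set $B_{-\epsilon}$ is admissible. The cap $B\setminus B_{-\epsilon}$ contains
a neighborhood of $0\in S$, so it has positive probability. By (i) and
(\ref{identity}), some $x_\epsilon$ in this cap satisfies
$D_{C_\epsilon}(x_\epsilon)\geq c$, where $C_\epsilon=B_{u'x_\epsilon}$.
As $\epsilon\downarrow0$, every limit point of $x_\epsilon$ lies in
$A\cap\{u'z\geq0\}=\{0\}$. The indicator of $C_\epsilon$ tends to that of $A$
off the hyperplane $\{u'z=0\}$. Dominated convergence gives $D_A(0)\geq c$.
\done

Lemma \ref{boundary} says nothing about boundary points outside $S$, so we
must rule out holes in the support. The next lemma shows that a stretch of low
probability on the line always produces a conditional distribution with a
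large coefficient of variation.

\begin{lem}\label{gap}
For all $c,\delta>0$ there is an $\eta>0$ with the following property. Let
$\nu$ be a finite atomless measure on $[0,1]$, and suppose that
$[p,q]\subset[0,1]$ satisfies
\[
q-p\geq\delta,\qquad \nu[p,q]<\eta\min\{\nu[0,p],\nu[q,1]\}.
\]
Then there is an interval $[a,b]\subset[0,1]$ of positive measure, with $a$ in
the support of $\nu$, such that
\[
(ET-a)^2<c\,\var(T)
\]
when $T$ has distribution $\nu$ conditioned on $[a,b]$.
\end{lem}

\pf Choose $R\geq2$ and then an integer $N$ so large that
\[
\theta=\frac{\sqrt{R+2}}{N\delta}+\sqrt{\frac3R}
\]
satisfies $\theta^2<c/(1+c)$. Put $\eta=R^{-N}$ and
$w=\eta\min\{\nu[0,p],\nu[q,1]\}$. For $0\leq k\leq N$, let $a_k$ be the largest
point of $[0,p]$ with $\nu[a_k,p]=R^kw$. These points belong to the support,
and $a_k-a_{k+1}\leq1/N$ for some $k<N$. Let $a=a_{k+1}$, and choose $b$ with
$\nu[q,b]=R^kw$.

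In units of $R^kw$, the mass of $[a,b]$ is between $R+1$ and $R+2$, that of
$[a_k,b]$ is at most $3$, and that of $[q,b]$ is $1$. Hence $Y=T-a$ satisfies
$EY^2\geq\delta^2/(R+2)$. Splitting at $a_k$ and using the Cauchy--Schwarz
inequality, we obtain
\[
EY\leq1/N+(3/R)^{1/2}(EY^2)^{1/2}\leq\theta(EY^2)^{1/2}.
\]
Thus $(1+c)(EY)^2<cEY^2$, as required.
\done

\begin{lem}\label{convex}
If (i) holds for some $c>0$, then $S$ is convex.
\end{lem}

\pf By regularity, we need only consider an $X$ with a density $f$. Suppose
that $S$ is not convex. If $d=1$, Lemma \ref{gap} applied to a gap in $S$
contradicts Lemma \ref{boundary}. Let $d\geq2$.

The Lebesgue density points of $\{f>0\}$ are dense in $S$. Hence two of them
are joined by a segment that meets the open complement of $S$. Both (i) and
Mahalanobis distances are affine invariant. We may therefore use coordinates
$(w,t)\in\R^{d-1}\times\R$ in which the two points are $(0,1/4)$ and $(0,3/4)$.
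For some $r>0$ and $1/4<p<q<3/4$, the density vanishes almost everywhere on
$\{|w|<r\}\times[p,q]$. By Fubini's theorem, each of the sets
\[
\Big\{w:\int_0^pf(w,t)\,dt>0\Big\},\qquad
\Big\{w:\int_q^1f(w,t)\,dt>0\Big\}
\]
has density one at $w=0$. The Lebesgue differentiation theorem holds for the
Bochner integrable map $w\mapsto f(w,\cdot)\in L^1[0,1]$. So we can choose
$w_0$ in both sets such that $\int_p^qf(w_0,t)\,dt=0$ and
\begin{equation}\label{tube}
\int_{|v|\leq1}\int_0^1|f(w_0+\epsilon v,t)-f(w_0,t)|\,dt\,dv\to0
\qquad(\epsilon\downarrow0).
\end{equation}

Apply Lemma \ref{gap} to $d\nu=f(w_0,t)\,dt$ to obtain $a$, $b$ and $T$. Since
$a$ is in the support of $\nu$, (\ref{tube}) shows that $z=(w_0,a)$ belongs to
$S$. This point lies on the boundary of the cylinder
$C_\epsilon=\{|w-w_0|\leq\epsilon\}\times[a,b]$. In the coordinates
$((w-w_0)/\epsilon,t)$, the conditional distribution on $C_\epsilon$ converges
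in total variation to that of $(V,T)$, where $V$ is uniform on the unit ball
and independent of $T$. Since $EV=0$,
\[
D_{C_\epsilon}(z)\to(ET-a)^2/\var(T)<c.
\]
This contradicts Lemma \ref{boundary}.
\done

\noindent{\sc Proof of Theorem \ref{main}}:
Every pair of a set and a function in (\ref{kappa}) has the form
$(A_t,\,t-u'x)$. Thus (\ref{diff}) shows that (ii) and (iii) are equivalent.

Assume (iii). In (\ref{identity}), fix $x$ and write $C=B_{u'x}$. The function
$h(z)=u'(x-z)$ is nonnegative on $C$. By the Cauchy--Schwarz inequality,
\[
D_C(x)\geq\frac{[u'\{x-m(C)\}]^2}{u'\Sigma(C)u}
=\frac{(E_Ch)^2}{\var_C(h)}\geq c.
\]
So intersection with a closed half-space cannot increase $L$. An admissible
$A\subset B$ is the intersection of $B$ with countably many closed half-spaces.
Applying them in turn and passing to the limit proves (i).

Assume (i), and let $A$ and $h$ be as in (\ref{kappa}). By Lemma \ref{convex},
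we may replace $A$ by $A\cap S$, which changes no moments. By
Lemma \ref{boundary}, the open ellipsoid $\{D_A<c\}$ then misses $\partial A$.
It is connected and contains $m(A)\in A$, so it lies in $A$. The infimum of $h$
on this ellipsoid is $E_Ah-\{c\,\var_A(h)\}^{1/2}$, which must be nonnegative.
This proves (iii).

We turn to (iv). By the calculation leading to (\ref{diff}), it says that for
each $t\in(0,1]$,
\begin{equation}\label{needle}
\{E(t-Y)\}^2\geq c\,\var(Y),
\end{equation}
where $Y$ has density proportional to $\ell(y)^{d-1}f(a+y(b-a))$ on $[0,t]$. To
derive this from (iii), take $h=t-y$ on the convex sets
\[
\{a+y(b-a)+\epsilon\ell(y)v:\ 0\leq y\leq t,\ v\perp b-a,\ |v|\leq1\}
\]
and let $\epsilon\downarrow0$.

For the converse we use the localization lemma of Lov\'asz and Simonovits
(1993). It states that if $g_1,g_2$ are lower semicontinuous integrable
functions on $\R^d$ with positive integrals, then there are points $a,b$ and an
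affine $\ell\geq0$ on $[0,1]$ such that
\[
\int_0^1\ell(y)^{d-1}g_i(a+y(b-a))\,dy>0,\qquad i=1,2.
\]
Suppose that (iii) fails for $A$ and $h$. Exhausting $\Omega$ by compact convex
sets, we may assume $A\subset\Omega$. Choose $m>E_Ah$ with
$E_Ah^2>(1+1/c)m^2$. With $A^\circ$ the interior of $A$, the lemma applies to
\[
g_1=(m1_{A^\circ}-h1_A)f,\qquad g_2=\{h^21_{A^\circ}-(1+1/c)m^21_A\}f.
\]
Both functions vanish outside $A$, so we may shorten the resulting segment to
lie in $A$. Under the weight $\ell^{d-1}f$ on this segment, $0\leq Eh<m$ and
$Eh^2>(1+1/c)m^2$. Hence $(Eh)^2<c\,\var(h)$. In particular, $a\neq b$ and $h$
is not constant on the segment. Orient the segment so that $h$ decreases.
Subtracting $h(b)\geq0$ from $h$ preserves the strict inequality and leaves a
positive multiple of $1-y$. Thus (\ref{needle}) fails at $t=1$.
\done

By (\ref{identity}), statement (i) always holds when $c\leq0$. Consequently,
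for every real $\gamma$,
\begin{equation}\label{best}
\mbox{(\ref{rate}) holds for all admissible $A\subset B$}
\quad\Longleftrightarrow\quad\gamma\geq d-\kappa(X).
\end{equation}

We next ask which values the index can take. A distribution is
{\it $s$-concave} if
\[
\mu((1-\lambda)A+\lambda B)\geq\{(1-\lambda)\mu(A)^s+\lambda\mu(B)^s\}^{1/s}
\]
for $0<\lambda<1$ and all compact $A,B$ of positive probability, with the
geometric mean when $s=0$. For $s<1/d$, a density that is $s/(1-ds)$-concave on
a convex set and zero elsewhere gives an $s$-concave distribution (Borell,
1975). Log-concave densities correspond to $s=0$. Uniform distributions on
convex bodies are $1/d$-concave by the Brunn--Minkowski inequality.

\begin{thm}\label{sconcave}
If $X$ is absolutely continuous and $s$-concave with $-1/2<s\leq1/d$, then
$\kappa(X)\geq1+2s$. Hence $\mu(A)^{d-1-2s}\det\Sigma(A)$ is partially
monotonic.
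\end{thm}

The moment inequality behind this bound is classical in type; see Barlow,
Marshall, and Proschan (1963) and Borell (1973). For $s=1/d$ it is the inradius
bound in Theorem 4.1 of Kannan, Lov\'asz, and Simonovits (1995). We include the
usual crossing argument.
\vspace{2ex}

\pf Let $A,h$ be as in (\ref{kappa}), and put $G(t)=P\{h(X)\geq t|X\in A\}$ for
$t\geq0$. Let $G_0(t)=(1-st/\sigma)_+^{1/s}$ with $\sigma=(1+s)E_Ah$, read as
$e^{-t/\sigma}$ if $s=0$. This is the survival function of a distribution with
mean $E_Ah$ and variance $(E_Ah)^2/(1+2s)$.

Where $G>0$, the function $(G^s-1)/s$ is concave, and it vanishes at $0$. Where
$G_0>0$, the same transform of $G_0$ equals $-t/\sigma$. (Use logarithms if
$s=0$.) Hence $G-G_0$ changes sign at most once, from positive to negative. Its
integral is zero, so $\int_0^\infty t\{G(t)-G_0(t)\}\,dt\leq0$. This gives
$\var_A(h)\leq(E_Ah)^2/(1+2s)$, and Theorem \ref{main} applies.
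\done

The opposite bound needs no concavity assumption, and its equality case
determines the distribution.

\begin{thm}\label{rigid}
Every regular $X$ in $\R^d$ satisfies $\kappa(X)\leq1+2/d$, with equality if
and only if $X$ is uniform on a convex body. In particular, when $d=2$,
$\det\Sigma(A)$ is partially monotonic if and only if $X$ is uniform on a
convex body. When $d\geq3$, it is partially monotonic for no regular $X$.
\end{thm}

\pf Let $X$ be uniform on a convex body. Theorem \ref{sconcave} gives
$\kappa(X)\geq1+2/d$. On a simplex inside the body, the distance to a facet is
a multiple of a Beta$(1,d)$ variable, whose squared mean is $1+2/d$ times its
variance. So equality holds.

Now let $X$ be regular with $\kappa(X)\geq1+2/d$. We show that it is uniform.
By Theorem \ref{main} and Lemma \ref{convex}, $S$ is convex and (ii) holds with
$\beta=1/(d+2)$. Let $\Delta$ be a $d$-simplex with one vertex at $0$ and the
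opposite facet in $\{u'y=1\}$. Put $\varphi(y)=(1-u'y)^21_\Delta(y)$ and
\[
Q_r(x)=r^{-d}\int\varphi\{(z-x)/r\}\,d\mu(z),\qquad x\in S^\circ,\ r>0.
\]
For $A=x+R\Delta$ and $0<r\leq R$, we have $2F_2(u'x+r)=r^{d+2}Q_r(x)>0$. The
concave function $F_2^{1/(d+2)}(u'x+r)$ tends to $0$ as $r\downarrow0$, so its
ratio to $r$ is nonincreasing. Since $R$ is arbitrary, $Q_r(x)$ is
nonincreasing in $r>0$.

Unlike (\ref{diff}), this property is linear in $\mu$, and we may average it
over $x$. Let $\psi\geq0$ be smooth with compact support in $S^\circ$. Then
\[
\int\psi(x)Q_r(x)\,dx=\int\!\!\int\psi(z-ry)\varphi(y)\,dy\,d\mu(z)
\]
is nonincreasing in $r>0$. Differentiating the right side at $r=0$ gives
\[
v'\int\nabla\psi\,d\mu\geq0,\qquad\mbox{where }v=\int y\varphi(y)\,dy.
\]
Here $v\neq0$ because $u'v>0$. Orthogonal images of $\Delta$ give $v$ every
direction, so $\int\nabla\psi\,d\mu=0$. Every test function is a difference of
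nonnegative ones. Thus $\mu$ has zero distributional gradient on the connected
set $S^\circ$, and it has a constant density $\lambda>0$ there.

It remains to exclude mass on $\partial S$. For $x\in S^\circ$, we have
$Q_r(x)=\lambda\int\varphi$ for small $r$, and hence
$Q_r(x)\leq\lambda\int\varphi$ for all $r$. Since $\varphi\geq1/4$ on
$\Delta/2$,
\[
\mu(x+r\Delta/2)\leq4\lambda r^d\int\varphi .
\]
Finitely many orthogonal images of $\Delta$ cover a ball about $0$, and
$S^\circ$ is dense in $S$. So there is a constant $C$ such that every ball of
radius $r$ has probability at most $Cr^d$. Thus $\mu$ is absolutely continuous
and $\mu(\partial S)=0$. The convex set $S$ has nonempty interior and volume
$1/\lambda$, so it is a convex body.

The last two assertions follow from Theorem \ref{main} with $c=d$.
\done

\subsection{Normal and $t$ distributions}

Let $X$ be standard normal, with first coordinate $Z$. Given $Z\geq t$, the
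variable $t(Z-t)$ has density proportional to $\exp\{-y-y^2/(2t^2)\}$ on $y>0$.
Its first two moments tend to those of the exponential distribution as
$t\to\infty$. Approximating half-spaces by admissible sets gives
$\kappa(X)\leq1$, and Theorem \ref{sconcave} gives equality. By affine
invariance and (\ref{best}), the smallest $\gamma$ in (\ref{rate}) is $d-1$ for
every nonsingular normal distribution.

The multivariate $t$ distribution with $k>2$ degrees of freedom is
$(-1/k)$-concave. In the standard case, the first two moments of $(Z-t)/t$
given $Z\geq t$ tend to those of the survival function $(1+y)^{-k}$. This is
the extremal function $G_0$ in the proof of Theorem \ref{sconcave}. Hence
$\kappa(X)=1-2/k$, and the smallest $\gamma$ is $d-1+2/k$.

\subsection{Random samples and log-concavity}

In a fixed dimension, $\kappa(X)\geq1$ does not imply log-concavity. Consider
any density on a convex body with $\rho=\sup f/\inf f$ finite. Comparison with
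the uniform distribution gives
\[
E_Ah^2\leq\rho^2\,\frac{2d+2}{d+2}\,(E_Ah)^2,
\]
so $\kappa(X)\geq1$ whenever $\rho^2\leq(d+2)/(d+1)$. Log-concavity does become
necessary if the information may concern a sample of any size.

\begin{thm}\label{sample}
Let $X$ be absolutely continuous in $\R^d$, and let $X^{(n)}\in\R^{nd}$ consist
of $n$ independent copies of $X$. Then $\kappa(X^{(n)})$ is nonincreasing in
$n$. Its limit is $1$ if $X$ has a log-concave density, and $0$ otherwise.
\end{thm}

\pf Product sets in (\ref{kappa}) show that the sequence is nonincreasing. In
the log-concave case, it lies between $1$ and $1+2/(nd)$ by
Theorems \ref{sconcave} and \ref{rigid}. Suppose conversely that
$\kappa(X^{(n)})\geq c>0$ for all $n$. We use the tensor power trick to remove
the constant $\eta$ from Lemma \ref{gap}.

Let $B_x$ be the closed ball of radius $r$ about $x$, and let
$p_r(x)=\mu(B_x)$. Fix $x,y$ with $p_r(x)p_r(y)>0$, and fix $0<\delta<1/8$.
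Choose an affine function $\tau$ that takes the values $1/4$ and $3/4$ at two
points of $S$. Choose closed balls $U$ and $V$ about these points on which
$\tau$ is within $\delta$ of $1/4$ and $3/4$, respectively. Let $A$ be the
convex hull of
\[
K_0=U\times B_x^n\times B_y^n\qquad\mbox{and}\qquad
K_1=V\times B_y^n\times B_x^n .
\]
It is the union of the sets $(1-\lambda)K_0+\lambda K_1$, $0\leq\lambda\leq1$.
On each of these, the value of $\tau$ at the first component is within $\delta$
of $1/4+\lambda/2$. Thus, with $X_1$ the first copy of $X$,
\[
\nu(I)=P\{X^{(2n+1)}\in A,\ \tau(X_1)\in I\}
\]
is an atomless measure on $[0,1]$.

Let $J=[1/2-\delta,1/2+\delta]$. On $A$, the event $\tau(X_1)\in J$ forces
$|\lambda-1/2|\leq4\delta$. The other $2n$ components then lie within
$r'=r+4\delta|x-y|$ of $z=(x+y)/2$. The sets $K_0$ and $K_1$ contribute their
mass to $\nu$ on opposite sides of $J$. The conclusion of Lemma \ref{gap} is
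impossible for $\nu$, because $\kappa(X^{(2n+1)})\geq c$. Therefore
\[
p_{r'}(z)^{2n}\geq\nu(J)\geq\eta\min\{\mu(U),\mu(V)\}\,\{p_r(x)p_r(y)\}^n,
\]
where $\eta$ depends only on $c$ and $\delta$. Take $n$th roots, let
$n\to\infty$, and then let $\delta\downarrow0$. We obtain
$p_r(z)^2\geq p_r(x)p_r(y)$. Since $p_r$ is continuous, it is log-concave. The
density of $X$ is almost everywhere the limit of $p_r/{\rm vol}(B_0)$ as
$r\downarrow0$, so it has a log-concave version.
\done

\subsection{Discrete and singular distributions on the line}
\label{line}

For the variance of a real random variable, regularity can be dropped. Given
$a<b$, put
\[
F_1(a,b)=\int_{[a,b]}(b-x)\,d\mu(x),\qquad
F_2(a,b)=\frac12\int_{[a,b]}(b-x)^2\,d\mu(x).
\]
In the absence of atoms, $F_2(a,b)$ is the integral (\ref{chen}). When
$\mu[a,b)>0$, let $H(a,b)$ be the harmonic mean of $\mu[a,b)$ and $\mu[a,b]$.
Atoms are accounted for by putting $H$ in place of $F$ in (\ref{diff}), with
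$c=1$.

\begin{thm}\label{atoms}
Let $X$ be any real random variable, and fix $a$. The variance
$\var(X|a\leq X\leq b)$ is nondecreasing in $b$, where defined, if and only if
\begin{equation}\label{harm}
H(a,b)F_2(a,b)\leq F_1^2(a,b)
\end{equation}
for $\mu$-almost every $b$ with $\mu[a,b)>0$. It is partially monotonic if and
only if both $X$ and $-X$ satisfy this condition for every $a$.
\end{thm}

\pf Write $\sigma^2(b)$ for the variance, $P_+=\mu[a,b]$ and $P_-=\mu[a,b)$.
On compact intervals where $P_+>0$, the function $\sigma^2$ is a smooth
function of the integrals $\int_{[a,b]}x^j\,d\mu$, $j=0,1,2$. These are right
continuous and of bounded variation in $b$. By the chain rule, the continuous
part of $d\sigma^2$ has density $2(F_1^2/P_+-F_2)/P_+^2$ with respect to the
continuous part of $\mu$. At an atom $b$ with $P_->0$, the jump of $\sigma^2$
is
\[
\Big(\frac{2F_2}{P_+}-\frac{F_1^2}{P_+^2}\Big)-
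\Big(\frac{2F_2}{P_-}-\frac{F_1^2}{P_-^2}\Big)
=\frac{2\mu\{b\}}{P_+P_-}\Big(\frac{F_1^2}{H}-F_2\Big).
\]
Both parts are given by $d\sigma^2=2(F_1^2/H-F_2)(P_+P_-)^{-1}d\mu$. This
proves the first assertion, and reflection gives the second.
\done

For discrete distributions the jump calculation is standard; see, for example,
Nistor and Popescu (2026, Proposition 2.1). We use it to settle a question
raised after Lemma 3 of Chen (2011). For an integer-valued $X$, let $Y$ be $X$
plus an independent uniform variable on $(-1/2,1/2)$. Chen shows that partial
monotonicity for $Y$ implies it for $X$, and suggests that the converse is
likely to hold. The Poisson distribution is a counterexample.

First, let $X$ have any log-concave mass function supported on consecutive
integers. Let $b$ be an atom with $\mu[a,b)>0$, let $Z$ be $b-X$ given
$a\leq X\leq b$, and put $G(k)=P(Z\geq k)$. Tail sums of a log-concave sequence
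are log-concave. Hence $G(i+j)\leq G(i)G(j)$ and $G(1)G(i+j-1)\leq G(i)G(j)$
for $i,j\geq1$, and
\[
EZ^2=\sum_{i,j\geq1}\{G(i+j)+G(i+j-1)\}\leq\{1+1/G(1)\}(EZ)^2.
\]
This is (\ref{harm}), and the same argument applies to $-X$. So the variance is
partially monotonic for all such $X$, including the Poisson distribution with
any mean $\lambda>0$.

For this Poisson distribution, let $a=k+1/2-\lambda/(k+1)$. As $k\to\infty$,
the distribution of $Y-a$ given $a\leq Y\leq k+3/2$ tends to an equal mixture
of a point mass at $0$ and the uniform distribution on $[0,1]$. The mixture has
squared mean $3/48$ and variance $5/48$. Thus $\kappa(Y)\leq3/5$, and partial
monotonicity fails for $Y$.

Partial monotonicity also occurs among continuous singular distributions. For
each $\rho>1$, Beurling and Ahlfors (1956) construct a singular increasing
homeomorphism of $\R$ whose increments over adjacent intervals of equal length
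have ratio between $1/\rho$ and $\rho$. Normalize it to a distribution function
on $[0,1]$. After conditioning on any subinterval and rescaling to $[0,1]$,
each dyadic interval of length $2^{-k}$ has probability between $(1+\rho)^{-k}$
and $(1+1/\rho)^{-k}$. As $\rho\downarrow1$, the mean and variance therefore
tend to $1/2$ and $1/12$, uniformly in the subinterval. So $\kappa\to3$, and
Theorem \ref{main} applies with $c=1$ when $\rho$ is close to $1$.

\section{Partial monotonicity of other functions of the covariance matrix}

In view of Theorem \ref{rigid}, one might hope that another summary of
$\Sigma(A)$ does better than the determinant. Let $\Phi$ be a positive
continuous function on the positive definite $d\times d$ matrices. We ask only
that it respond to a change of units by a power law:
\begin{equation}\label{hom}
\Phi(tV)=t^\alpha\Phi(V)\quad\mbox{for all }t>0\mbox{ and all }V,
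\quad\mbox{with a fixed }\alpha>0.
\end{equation}
Examples are the trace, each ordered eigenvalue, any matrix norm, and the
variance of a fixed nonzero linear combination. We do not assume that $\Phi$ is
differentiable, monotonic or rotation invariant.

\begin{thm}\label{all}
Let $X$ be absolutely continuous in $\R^d$ with $d\geq2$, and let $\Phi$ be
positive, continuous and satisfy (\ref{hom}). Then $\Phi\{\Sigma(A)\}$ is
partially monotonic if and only if $d=2$, $X$ is uniform on a convex body, and
$\Phi(V)=C(\det V)^{\alpha/2}$ for a constant $C>0$.
\end{thm}

\pf Sufficiency is the planar theorem of Rademacher (2012), which is contained
in Theorem \ref{rigid}. For necessity, write $V(K)$ for the covariance matrix
of the uniform distribution on a convex body $K$. Let $x_0$ be a Lebesgue point
of the density at which it is positive. Then
$\epsilon^{-2}\Sigma(x_0+\epsilon K)\to V(K)$ as $\epsilon\downarrow0$. By
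continuity and (\ref{hom}),
\begin{equation}\label{bodies}
\Phi\{V(K_1)\}\leq\Phi\{V(K_2)\}\quad\mbox{for all convex bodies }
K_1\subset K_2 .
\end{equation}

We first smooth $\Phi$. Let $\rho$ be a smooth probability density with compact
support in the invertible matrices, and put
\[
\Phi_\rho(V)=\int\Phi(UVU')\rho(U)\,dU
=(\det V)^{-d/2}\int\Phi(UU')\rho(UV^{-1/2})\,dU .
\]
The second expression shows that $\Phi_\rho$ is smooth. The first shows that it
is positive and satisfies (\ref{hom}) and (\ref{bodies}), since
$V(UK)=UV(K)U'$. Fix a positive definite $V_0$. The function
$\Psi(V)=\Phi_\rho(V_0^{1/2}VV_0^{1/2})$ has the same properties. Let the
symmetric matrix $G$ be its gradient at the identity $I$. Euler's identity
gives $\tr G=\alpha\Psi(I)>0$.

Let $e$ be a unit vector and $x=(1+2/d)^{1/2}e$. By the Beta$(1,d)$ calculation
in the proof of Theorem \ref{rigid}, there is a regular simplex $K$ with
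centroid $0$ and $V(K)=I$ that has $x$ as the center of a facet. As in
Rademacher (2012), let $K_\delta$ be the convex hull of $K$ and $(1+\delta)x$,
where $\delta>0$. Write $V_\delta=V(K_\delta)$, and let $y_\delta$ be the
vector from the centroid of $K_\delta$ to its vertex $(1+\delta)x$. Cutting off
a cap of relative volume $w$ that shrinks to this vertex changes the covariance
matrix to
\[
V_\delta-w(y_\delta y_\delta'-V_\delta)+o(w).
\]
By (\ref{bodies}),
$\tr\{\nabla\Psi(V_\delta)(y_\delta y_\delta'-V_\delta)\}\geq0$. Letting
$\delta\downarrow0$, we find
\begin{equation}\label{grad}
(1+2/d)\,e'Ge\geq\tr G\quad\mbox{for every unit vector }e.
\end{equation}

Summing (\ref{grad}) over an orthonormal basis gives $1+2/d\geq d$, so $d=2$.
Then (\ref{grad}) says that both eigenvalues of $G$ are at least their average.
Hence $G=(\alpha/2)\Psi(I)I$, that is,
\[
\nabla\log\Phi_\rho(V_0)=(\alpha/2)V_0^{-1}.
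\]
Since $V_0$ is arbitrary, $\Phi_\rho(V)=\Phi_\rho(I)(\det V)^{\alpha/2}$.
Shrinking the support of $\rho$ to $I$ gives the same formula for $\Phi$. Thus
$\det\Sigma(A)$ is partially monotonic, and Theorem \ref{rigid} shows that $X$
is uniform on a convex body.
\done

Taking the trace for $\Phi$ shows that, when $d\geq2$, no absolutely continuous
distribution makes the matrix $\Sigma(A)$ partially monotonic in the positive
semidefinite order.

\section{Discussion}

For convex sets and absolutely continuous distributions, the variance part of
Chen's conjecture has two answers. His criterion extends to every dimension,
and log-concavity of $F_2$ characterizes the partial monotonicity of
$\mu(A)^{d-1}\det\Sigma(A)$. Without the probability factor, partial
monotonicity in dimension $d\geq2$ is confined to the single case in
Theorem \ref{all}.

Some form of regularity is needed in Theorem \ref{rigid}. Let $X$ be
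distributed according to length on two segments in $\R^3$ that do not lie in a
common plane. Suppose a convex set meets them in pieces of lengths $s$ and $t$.
The decomposition of $\Sigma(A)$ within and between the pieces shows that
$\det\Sigma(A)$ is a constant multiple of $\{st/(s+t)\}^4$, which is
nondecreasing in both lengths. We have not classified such examples. Nor do we
know whether, for singular distributions in dimension $d\geq2$, it is enough to
assume that hyperplanes have probability zero. The multidimensional analogues
of Chen's results on Shannon information are not addressed here.

\vspace{2ex}

\noindent
{\bf \large References}
\begin{enumerate}

\item
Barlow, R.E., Marshall, A.W., and Proschan, F. (1963).
Properties of probability distributions with monotone hazard rate.
{\it Annals of Mathematical Statistics} {\bf 34}, 375-389.

\item
Beurling, A. and Ahlfors, L. (1956).
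The boundary correspondence under quasiconformal mappings.
{\it Acta Mathematica} {\bf 96}, 125-142.

\item
Borell, C. (1973). Complements of Lyapunov's inequality.
{\it Mathematische Annalen} {\bf 205}, 323-331.

\item
Borell, C. (1975). Convex set functions in $d$-space.
{\it Periodica Mathematica Hungarica} {\bf 6}, 111-136.

\item
Burdett, K. (1996). Truncated means and variances.
{\it Economics Letters} {\bf 52}, 263-267.

\item
Chen, J. (2011). A partial order on uncertainty and information.
arXiv:1108.1505.

\item
Chen, J., van Eeden, C., and Zidek, J.V. (2010).
Uncertainty and the conditional variance.
{\it Statistics \& Probability Letters} {\bf 80}, 1764-1770.

\item
Fradelizi, M., Gavalakis, L., and Rapaport, M. (2026).
Entropic analogues of Gr\"unbaum's inequality. arXiv:2607.23269.

\item
Kannan, R., Lov\'asz, L., and Simonovits, M. (1995).
Isoperimetric problems for convex bodies and a localization lemma.
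{\it Discrete \& Computational Geometry} {\bf 13}, 541-559.

\item
Khorashadizadeh, M., Rezaei Roknabadi, A.H., and Mohtashami Borzadaran, G.R.
(2017). Some characterization results based on doubly truncated reversed
residual lifetime random variable. {\it REVSTAT} {\bf 15}, 89-105.

\item
Lov\'asz, L. and Simonovits, M. (1993).
Random walks in a convex body and an improved volume algorithm.
{\it Random Structures \& Algorithms} {\bf 4}, 359-412.

\item
Mailhot, L. (1987). Ordre de dispersion et lois tronqu\'ees.
{\it C. R. Acad. Sci. Paris, S\'er. I Math.} {\bf 304}, 499-501.

\item
Nistor, M.-A. and Popescu, I. (2026).
One-cut risk profiles under quadratic loss: discrete convexity, continuous
limits, and higher dimensions. arXiv:2609.05357.

\item
Rademacher, L. (2012).
On the monotonicity of the expected volume of a random simplex.
{\it Mathematika} {\bf 58}, 77-91. Statement numbers refer to arXiv:1008.3944.

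\item
Shangari, D. and Chen, J. (2012). Partial monotonicity of entropy measures.
{\it Statistics \& Probability Letters} {\bf 82}, 1935-1940.

\end{enumerate}

\end{document}
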